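# Gaussian non-Markovian noise from thermal equilibrium: a four-point criterion and universality for collectively coupled lattice baths

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory kernels describe non-Markovian noise completely when the environment obeys Wick's theorem at every order. We study when thermal equilibrium enforces this property. We consider finite-dimensional environments in a Gibbs state at finite, nonzero temperature, initially uncorrelated with the system. The coupling operators and their first time derivatives are assumed to have bounded variance, with commutators that grow at most polynomially in time.

First, we prove a fourth-moment theorem. Suppose the time-ordered four-point functions obey Wick's theorem accurately enough on an arbitrarily short interval. Then every experiment of a prescribed duration, including adaptive ones, is reproduced to a prescribed precision by one oscillator bath together with a static random Hamiltonian. The accuracy required is very high, but it does not depend on the dimension of the environment. The analogous statement for classical noise is false.

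Second, we consider any finite-range lattice environment coupled collectively, with finite noise power, through normalized weights of size at most $n^{-1/2}$. It acts as a mixture of such models, up to an error polynomially small in $n$. This requires no decay of correlations, translation invariance or uniqueness of the phase.

## I. Introduction

Using a quantum simulator reliably requires a noise model that also predicts experiments that have not been performed. For an environment with memory, the general model is a process tensor, whose size grows exponentially with the number of time steps [2]. A Gaussian environment is far simpler, because its two-point functions determine everything. Montañà-López, Elben, Choi and Trivedi [1] recently showed how to learn derivatives of these functions in a many-body simulator from short-time experiments. They also treated a second model, in which the Hamiltonian is static but random from run to run.

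Real environments consist of spins, defects and anharmonic modes, so Gaussianity is an assumption, and it constrains correlation functions of every order. Noise spectroscopy and sequential measurements can reach the first few cumulants [3,4]. For classical noise, however, a vanishing fourth cumulant does not force the later ones to vanish. Tests of Gaussianity for bosonic states [5] need direct access to the state, which an environment does not offer.

The usual justification goes back to Feynman and Vernon [6] and to Caldeira and Leggett [7]. If each microscopic degree of freedom is perturbed only weakly, the environment should act like a set of oscillators. This has been derived for environments made of independent constituents [8–10]. For interacting environments, quantum central limit theorems assume decay of correlations or treat special classes of models [11–14]. Such assumptions can fail at critical points and at phase coexistence, and they are hard to verify at low temperature.

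In this paper we use thermal equilibrium in place of decay of correlations, and obtain two results.

- **A four-point criterion.** Under mild regularity assumptions, a sufficiently small fourth cumulant forces a thermal environment to act as a Gaussian bath plus static disorder. It suffices to control the time-ordered cumulant on an arbitrarily short interval.
- **Universality.** Every finite-range thermal lattice environment, coupled collectively and with finite noise power, acts approximately as a mixture of Gaussian baths plus static disorder.

The two mechanisms studied in Ref. [1], oscillator baths and run-to-run randomness, therefore account for all the noise of such lattice environments. The randomness need not be Gaussian, and it can affect the kernel as well as the Hamiltonian. Both results hold uniformly over all controls applied to the system, and neither assumes that the total coupling is weak.

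Several of the underlying ideas have precedents. The link between the Kubo–Martin–Schwinger (KMS) condition and Gaussian states of exact bosons is classical [15]. In relativistic field theory, the vanishing of one even truncated correlation function forces a generalized free field [16]. The name "fourth-moment theorem" comes from probability [17]. Certain observables of classical Gibbs fields obey a central limit theorem without mixing [18], and Ref. [19] argues that thermodynamic consistency forces Gaussian noise in a classical Langevin equation. Our contribution is a dimension-independent approximation of the whole driven quantum process, for environments that are not bosonic.

Section II defines the models and the distance between them. Section III states the results, and Section IV gives the approximation argument that they share. Section V gives examples, and the appendices complete the proofs.

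## II. Describing thermal noise

### A. Model

A system of qubits couples to a finite-dimensional environment $E$ through

$$
H(t)=H_S+\sum_{a=1}^m P_aA_a(t),\qquad A_a(t)=e^{iH_Et}A_ae^{-iH_Et}. \tag{1}
$$

The $P_a$ are Pauli strings, the $A_a$ are Hermitian, and $H_S$ is arbitrary. We call $E$ *thermal* if it starts uncorrelated with the system, in the state $\gamma=e^{-\beta H_E}/\mathrm{Tr}\,e^{-\beta H_E}$ with $0<\beta<\infty$. We write $\langle Z\rangle=\mathrm{Tr}(\gamma Z)$. Absorbing means into $H_S$, we take $\langle A_a\rangle=0$.

Let $L\ge1$, $p\ge0$ and $w(t)=(1+|t|)^p$. The environment is *$(L,p)$-regular* if, for all indices and times,

$$
\langle A_a^2\rangle,\ \langle\dot A_a^2\rangle\le L,\qquad 
\|[A_a(t),A_b(s)]\|,\ \|[\dot A_a(t),A_b(s)]\|\le L\,w(t)w(s). \tag{2}
$$

No bound is placed on $\|A_a\|$, $\|H_E\|$ or the dimension of $E$.

An *oscillator bath* at inverse temperature $\beta$ has centered Gaussian coupling operators $G_a(t)$ with kernel

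$$
K_{ab}(t)=\langle G_a(t)G_b(0)\rangle=\sum_k\Big[(n_k+1)J^k_{ab}e^{-i\omega_kt}+n_kJ^k_{ba}e^{i\omega_kt}\Big]. \tag{3}
$$

The sum is finite, $\omega_k>0$, $n_k=(e^{\beta\omega_k}-1)^{-1}$, and each matrix $J^k$ is positive semidefinite.

In a *Gaussian ensemble*, a pair $(\Lambda,K)$ is drawn from a fixed distribution at the start of each run, with $\Lambda\in\mathbb R^m$ and $K$ of the form (3). The coupling operators are then $\Lambda_a+G_a(t)$. The law of $\Lambda$ need not be Gaussian.

### B. The approximation problem

An *experiment of duration $T$* prepares the system and any finite ancilla in any state. It applies piecewise continuous control Hamiltonians and finitely many instantaneous gates or measurements, possibly adaptively. At time $T$ it accepts or rejects. For two noise models we define

$$
d_T(E,E')=\sup_{\text{experiments}}\big|\Pr\nolimits_E[\text{accept}]-\Pr\nolimits_{E'}[\text{accept}]\big|. \tag{4}
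$$

We call $E$ *$(T,\epsilon)$-Gaussian* if there is a Gaussian ensemble $\mathcal G$ at the same temperature, **with a nonrandom kernel** $K$, such that

$$
d_T(E,\mathcal G)\le\epsilon,\qquad \big|\langle A_a(t)A_b(0)\rangle-K_{ab}(t)-\mathbb E\Lambda_a\Lambda_b\big|\le\epsilon\quad(|t|\le T). \tag{5}
$$

The static term is negligible when the memory is short. Since $K$ is positive definite, averaging (5) over time differences in $[0,T]^2$ gives

$$
\mathbb E\Lambda_a^2\le\epsilon+\frac1T\int_{-T}^T|\langle A_a(t)A_a(0)\rangle|\,dt .
$$

Dropping $\Lambda$ changes an experiment of duration $T_0\le T$ by at most $T_0\sum_a(\mathbb E\Lambda_a^2)^{1/2}$. What remains is a single Gaussian bath with almost the true two-point function.

Throughout, $0<\epsilon\le1$, and we collect the parameters in

$$
\Gamma=2mL(1+T)(\beta+\beta^{-1})/\epsilon. \tag{6}
$$

## III. Results

### A. A four-point criterion

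Write $1,2,3,4$ for $A_a(t_1),A_b(t_2),A_c(t_3),A_d(t_4)$. The fourth cumulant is

$$
\mathcal C_{abcd}(t_1,\dots,t_4)=\langle1234\rangle-\langle12\rangle\langle34\rangle-\langle13\rangle\langle24\rangle-\langle14\rangle\langle23\rangle .
$$

We also need the fluctuation of a commutator and its variance:

$$
R_{ab}(t,s)=[A_a(t),A_b(s)]-\langle[A_a(t),A_b(s)]\rangle,\qquad \Delta_{ab}(t-s)=\langle R_{ab}(t,s)^\dagger R_{ab}(t,s)\rangle .
$$

The covariance $\langle R_{ab}(t_1,t_2)^\dagger R_{ab}(t_3,t_4)\rangle$ is a signed sum of four fourth cumulants. Indeed, the pairing $\langle12\rangle\langle34\rangle$ has been subtracted, and the other two cancel under antisymmetrization.

**Proposition 1.** *Let $E$ be an $(L,p)$-regular thermal environment.*

*(a) There is a constant $C$, depending only on $p$, such that $E$ is $(T,\epsilon)$-Gaussian whenever*

$$
\Delta_{ab}(t)\le e^{-\Gamma^C}\quad\text{for all }a,b\text{ and all }|t|\le\Gamma^C .
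$$

*(b) For every $\tau_0>0$ there is a $\delta>0$, depending only on $(\tau_0,m,L,p,\beta,T,\epsilon)$, such that $E$ is $(T,\epsilon)$-Gaussian whenever*

$$
|\mathcal C_{abcd}(t_1,\dots,t_4)|\le\delta\quad\text{for all }a,b,c,d\text{ and all }\tau_0\ge t_1\ge t_2\ge t_3\ge t_4\ge0 .
$$

Nothing is assumed about cumulants of order five or higher. Part (b) involves only time-ordered correlations, which are accessible by operations on the system [4], and $\tau_0$ may be much shorter than $T$. Its tolerance comes from a compactness argument, so we do not claim a sample-efficient test.

The proof has two ingredients. First, the KMS condition splits the non-static part of $A_a(t)$ into approximate creation and annihilation operators. Gaussian behavior follows if their commutators act as numbers. Second, an experiment can move the environment only a polynomially bounded relative entropy away from equilibrium. A commutator that is very sharply concentrated in equilibrium therefore stays concentrated during the experiment.

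### B. Macroscopic environments

The nonlinear response of an environment is governed by nested commutators. We say that $E$ is *$\delta$-linear* if, for all indices and times,

$$
\begin{aligned}
\|[[A_a(t_1),A_b(t_2)],A_c(t_3)]\|&\le\delta\,w(t_1)w(t_2)w(t_3),\\
\|[[[A_a(t_1),A_b(t_2)],A_c(t_3)],A_d(t_4)]\|&\le\delta\,w(t_1)w(t_2)w(t_3)w(t_4).
\end{aligned}\tag{7}
$$

This condition does not involve the state.

**Proposition 2.** *There is a constant $C$, depending only on $p$, with the following property. If an $(L,p)$-regular thermal environment $E$ is $\Gamma^{-C}$-linear, then $d_T(E,\mathcal G)\le\epsilon$ for some Gaussian ensemble $\mathcal G$ at the same temperature. If in addition $\Delta_{ab}(t)\le\Gamma^{-C}$ for all $a,b$ and $|t|\le\Gamma^C$, then $E$ is $(T,\epsilon)$-Gaussian.*

For nearly linear environments, the tolerance of Proposition 1(a) thus improves from exponentially to polynomially small.

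Collective coupling implies linearity. A *lattice environment* lives on a finite subset of $\mathbb Z^D$ and has

$$
H_E=\sum_xh_x,\qquad A_a=\sum_xg_{ax}\big(O_{ax}-\langle O_{ax}\rangle\big),\qquad \sum_xg_{ax}^2\le1,\quad|g_{ax}|\le n^{-1/2}. \tag{8}
$$

The weights $g_{ax}$ are real. The operators $h_x$ and $O_{ax}$ are Hermitian, have norm at most one, and act within distance $r$ of $x$.

**Corollary 1.** *There is a constant $C$, depending only on $D$ and $r$, such that every thermal lattice environment with $\langle A_a^2\rangle\le L$ for all $a$ satisfies*

$$
d_T(E,\mathcal G)\le 2mL(1+T)(\beta+\beta^{-1})\,n^{-1/C}
$$

*for some Gaussian ensemble $\mathcal G$ at the same temperature.*

The only assumption on spatial correlations is that the noise power $\langle A_a^2\rangle$ is bounded. At a critical point, this may require scaling down the weights of an observable whose susceptibility diverges. Appendix B also shows that if correlations decay, at any rate, then the kernel can be taken nonrandom for large $n$.

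To prove Proposition 2, we note that (7) makes the commutators nearly central. They can be measured together with little disturbance, as with macroscopic observables [22]. Each measurement outcome then selects one kernel of the ensemble.

## IV. Approximation strategy

In this section, $E$ is any $(L,p)$-regular thermal environment.

### A. Notation and preliminaries

**Experiments.** Defer all measurements, purify, and pass to the interaction picture of $H_S$ and the controls. An experiment then consists of an initial vector $\psi$, piecewise continuous Hermitian unitaries $P_a(t)$, and a final observable $O=O^\dagger$ with $O^2=1$. Two final vectors at distance $x$ have acceptance probabilities within $x$ of each other.

**Purification.** We represent the environment on matrices with the Hilbert–Schmidt inner product, and set $\Omega=\gamma^{1/2}$. An operator $Z$ acts by left multiplication, and $Z^R$ denotes right multiplication. Left and right multiplications commute, and $(Z^R)^\dagger=(Z^\dagger)^R$.

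Decompose $Z=\sum_\omega Z_\omega$ into Bohr frequencies, with $[H_E,Z_\omega]=\omega Z_\omega$. The vectors $Z_\omega\Omega$ are orthogonal for distinct $\omega$, and the KMS condition reads

$$
Z_\omega^R\,\Omega=e^{-\beta\omega/2}Z_\omega\Omega. \tag{9}
$$

Let $\mu_a$ be the measure with mass $\|A_{a,\omega}\Omega\|^2$ at $\omega$. By (2), its total mass and its second moment are at most $L$.

**Scales.** Put $\kappa=1/\lceil\Gamma^{c_0}\rceil$, where $c_0\ge1$ is fixed in Lemma 2. We write $x\lesssim y$ if $x\le\Gamma^cy$ with $c$ depending on $p$ but not on $c_0$. The symbol $\Pi$ stands for any bound $\Gamma^{C}$ with $C$ depending only on $p$ and $c_0$. Since $\Gamma\ge4$, both notations absorb numerical constants.

**Duhamel bounds.** If $U,U'$ are generated by $V(s),V'(s)$, then

$$
\|(U-U')\Psi\|\le\int\|(V-V')(s)U(s)\Psi\|\,ds,\qquad \|[Z,U]\Psi\|\le\int\|[Z,V(s)]U(s)\Psi\|\,ds. \tag{10}
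$$

**Pointers.** To measure Hermitian operators $M_j$ with resolution $\sigma$, attach one pointer for each, with position $q_j$ and momentum $u_j$. Give each pointer the momentum wave function $\sqrt\sigma\cos(\pi\sigma u/2)$ on $|u|\le1/\sigma$, and call the product state $\phi$. Then $\|q_j\phi\|\le2\sigma$.

Let $W_s=\exp(-is\sum_ju_jM_j)$ and $W=W_1$. These unitaries preserve the subspace $|u_j|\le1/\sigma$, and their commutators are always estimated on that subspace. From $q_j=i\partial_{u_j}$,

$$
q_jW-WM_j=Wq_j+\int_0^1W_{1-s}[M_j,W_s]\,ds .
$$

By (10), every unit vector $\Psi$ therefore satisfies

$$
\|(q_jW-WM_j)\Psi\otimes\phi\|\le2\sigma+\frac1\sigma\sum_l\sup_{0\le s\le1}\|[M_j,M_l]W_s\Psi\otimes\phi\|. \tag{11}
$$

### B. Approximate annihilation operators

For a shift $\xi\in[0,1)$ and integers $\kappa^{-1}\le k\le\kappa^{-4}$, let $\omega_k=(k+\xi)\kappa^3$. Cell $k$ is the interval of length $\kappa^3$ centered at $\omega_k$. Cell $0$ is the interval $|\omega|\le(\kappa^{-1}+\xi-\frac12)\kappa^3$.

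For each cell choose a smooth function $f_k$ with values in $[0,1]$, and take $f_0$ even. We require that:

- $f_k$ vanishes outside its cell and within $\kappa^5$ of the ends of the cell;
- $f_k=1$ at points of the cell at least $2\kappa^5$ from its ends;
- the $j$th derivative of $f_k$ is $O_j(\kappa^{-5j})$.

Sums over $k$ exclude cell $0$. With $\bar t=\kappa\lfloor t/\kappa\rfloor$, define

$$
X_a=\sum_\omega f_0(\omega)A_{a,\omega},\qquad b_{ak}^\dagger=\sum_\omega f_k(\omega)A_{a,\omega},
$$

$$
B_a(t)=\sum_k\big(e^{-i\omega_kt}b_{ak}+e^{i\omega_kt}b_{ak}^\dagger\big),\qquad r_a(t)=A_a(\bar t)-X_a-B_a(t).
$$

Imitating the Araki–Woods representation of free thermal bosons [20], put

$$
d_{ak}=b_{ak}-e^{-\beta\omega_k/2}b_{ak}^R,\qquad \tilde d_{ak}=(b_{ak}^\dagger)^R-e^{-\beta\omega_k/2}b_{ak}^\dagger,
$$

$$
\alpha_a(t)=\sum_k(n_k+1)\big(e^{-i\omega_kt}d_{ak}+e^{i\omega_kt}e^{-\beta\omega_k/2}\tilde d_{ak}\big).
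$$

Direct substitution gives the exact identities

$$
d_{ak}+e^{-\beta\omega_k/2}\tilde d_{ak}^\dagger=(1-e^{-\beta\omega_k})b_{ak},\qquad B_a(t)=\alpha_a(t)+\alpha_a(t)^\dagger. \tag{12}
$$

In a commutator with a left multiplication, only the left part of $\alpha_a(t)$ contributes. That part is

$$
\sum_k\big((n_k+1)e^{-i\omega_kt}b_{ak}-n_ke^{i\omega_kt}b_{ak}^\dagger\big). \tag{13}
$$

Orthogonality of different frequencies gives

$$
\|X_a\Omega\|^2\le L,\qquad\|B_a(t)\Omega\|^2=\sum_k\big(\|b_{ak}\Omega\|^2+\|b_{ak}^\dagger\Omega\|^2\big)\le L. \tag{14}
$$

**Lemma 1.** *For a suitable shift $\xi$ and all $0\le t\le T$,*

$$
\|r_a(t)\Omega\|\lesssim\kappa,\qquad\|\alpha_a(t)\Omega\|\lesssim\kappa,\qquad\|(X_a-X_a^R)\Omega\|\lesssim\kappa^2,
$$

$$
\sum_k(2n_k+1)^2\big(\|d_{ak}\Omega\|^2+\|\tilde d_{ak}\Omega\|^2\big)\lesssim\kappa^2 .
$$

*Proof.* Let $\varrho(\omega)=1-f_0(\omega)-\sum_kf_k(|\omega|)$, which lies in $[0,1]$. It vanishes unless $|\omega|\ge1/\kappa$ or $|\omega|$ is within $2\kappa^5$ of $(\mathbb Z+\xi+\frac12)\kappa^3$. The first set has $\mu_a$-measure at most $L\kappa^2$. For uniform $\xi$, a given $\omega$ lies in the second set with probability $4\kappa^2$. Some $\xi$ therefore gives $\sum_a\int\varrho^2d\mu_a\le5mL\kappa^2$.

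The coefficient of $A_{a,\omega}$ in $r_a(t)$ has modulus at most $\kappa|\omega|+\varrho(\omega)+2\kappa^2T$. This proves the first bound. The third follows from (9), because $f_0$ is supported in $|\omega|\le2\kappa^2$.

Equation (9) also gives

$$
d_{ak}\Omega=\sum_\omega f_k(\omega)\big(1-e^{\beta(\omega-\omega_k)/2}\big)A_{a,-\omega}\Omega,
$$

$$
\tilde d_{ak}\Omega=\sum_\omega f_k(\omega)\big(e^{-\beta\omega/2}-e^{-\beta\omega_k/2}\big)A_{a,\omega}\Omega .
$$

Their norms are at most $\beta\kappa^3\|b_{ak}\Omega\|$ and $\beta\kappa^3\|b_{ak}^\dagger\Omega\|$. Since $\omega_k\ge\kappa^2$, we have $2n_k+1\le1+2/(\beta\kappa^2)$. Together with (14), this proves the last bound. The second follows from it, because these vectors are mutually orthogonal for fixed $a$. ∎

### C. Replacing the environment by oscillators

Let $\mathcal F$ be the family of Hermitian operators consisting of $A_a(\bar t)$ for $0\le t\le T$, the $X_a$, and the real and imaginary parts of the $b_{ak}$. Then $|\mathcal F|\le\Pi$. By Fourier inversion and the derivative bounds on $f_k$, each $Y\in\mathcal F$ has the form

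$$
Y=\int A_a(t)\,\nu(dt),\qquad\int(1+|t|)^{p+1}|\nu|(dt)\le\Pi, \tag{15}
$$

for some $a$ and some real measure $\nu$.

A *drive* is an evolution generated by $\sum_{Y\in\mathcal F}Q_Y(s)\otimes Y$. The $Q_Y(s)$ are bounded, piecewise strongly continuous Hermitian operators on an auxiliary space, and they satisfy

$$
\sum_Y\int\|Q_Y(s)\|\,ds\le10m(1+T)\kappa^{-4}. \tag{16}
$$

We also allow terms and gates that act only on the auxiliary space, since they can be removed by an interaction picture. A vector is *driven from $\Phi$* if a drive produces it from the product of an auxiliary unit vector with $\Phi$.

For a unit vector $\Phi$ of the purified environment, write $\langle Z\rangle_\Phi=\langle\Phi,Z\Phi\rangle$ and define

$$
\eta(\Phi)=\max_{Y,Y'\in\mathcal F}\ \sup_{\Psi\text{ driven from }\Phi}\big\|\big([Y,Y']-\langle[Y,Y']\rangle_\Phi\big)\Psi\big\| .
$$

Finally, call the commutators $[b_{ak},b_{bl}]$, $[b_{ak},X_b]$ and $[b_{ak},b_{bl}^\dagger]$ with $k\ne l$ in the last case, together with their adjoints, *off-resonant*. The Bohr frequencies of each one have a common sign and modulus at least $2\kappa^5$.

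**Lemma 2.** *There are $c_0$ and $C_0$, depending only on $p$, with the following property. Suppose a random unit vector $\Phi$ satisfies these conditions with $\zeta=\Gamma^{-C_0}$:*

*(i) $\mathbb E\,\eta(\Phi)\le\zeta$.*

*(ii) For every $Z=\sum_{Y\in\mathcal F}(x_YY+x_Y'Y^R)$,*
$$
(\mathbb E\|Z\Phi\|^2)^{1/2}\le\|Z\Omega\|+\zeta\sum_Y(|x_Y|+|x_Y'|).
$$

*(iii) $\mathbb E|\langle M\rangle_\Phi|\le\zeta$ for every off-resonant $M$.*

*(iv) With couplings $A_a(\bar t)$, replacing $\Omega$ by the random vector $\Phi$ changes every acceptance probability by at most $\zeta$.*

*Then $d_T(E,\mathcal G)\le\epsilon$ for a Gaussian ensemble $\mathcal G$ at inverse temperature $\beta$. Moreover, if $\eta(\Omega)\le\zeta$, then $E$ is $(T,\epsilon)$-Gaussian.*

*Proof.* Call a quantity *small* if the expectation of its modulus is at most $\Gamma^c\kappa+\Pi\zeta$, with $c$ independent of $c_0$. All linear combinations below have total coefficient at most $\Pi$. For two such combinations, (ii) and Cauchy–Schwarz give

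$$
\mathbb E\,\|Z\Phi\|\|Z'\Phi\|\le\|Z\Omega\|\|Z'\Omega\|+\Pi\zeta. \tag{17}
$$

We change the coupling operators in four steps:

$$
A_a(t)\ \to\ A_a(\bar t)\ \to\ X_a+B_a(t)\ \to\ X_a+G_a(t)\ \to\ \Lambda_a+G_a(t).
$$

Denote the five evolutions by $U_0,\dots,U_4$. Every vector to which we apply the definition of $\eta$ is produced within the budget (16).

**Step 1: discretizing time.** By (2) and (10), for $u,t\in[0,T]$,

$$
\|\dot A_a(u)U_0(t)\psi\otimes\Omega\|\le\sqrt L+mTL(1+T)^{2p}.
$$

Integrating over $u\in[\bar t,t]$ and using (10) again gives $\|(U_0-U_1)\psi\otimes\Omega\|\lesssim\kappa$. By (iv), we may now start from $\Psi_0=\psi\otimes\Phi$. Fix $\Phi$ and write $\eta=\eta(\Phi)$.

**Step 2: binning frequencies.** By (10),

$$
\|(U_1-U_2)\Psi_0\|\le\sum_a\int_0^T\|r_a(t)U_2(t)\Psi_0\|\,dt .
$$

For Hermitian $Y,Y'$ we have $|\langle[Y,Y']\rangle_\Phi|\le2\|Y\Phi\|\|Y'\Phi\|$. The second bound in (10) therefore gives

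$$
\|r_a(t)U_2(t)\Psi_0\|\le\|r_a(t)\Phi\|+2\sum_b\int_0^T\|r_a(t)\Phi\|\,\|(X_b+B_b(s))\Phi\|\,ds+\Pi\eta .
$$

This is small by Lemma 1, (i), (ii), (14) and (17).

**Step 3: interpolating to an oscillator bath.** Define

$$
J^k_{ab}=(1-e^{-\beta\omega_k})\langle b_{ak}b_{bk}^\dagger\rangle_\Phi .
$$

Each $J^k$ is a positive multiple of a Gram matrix, so (3) defines an oscillator kernel $K$ that depends only on $\Phi$. Substitute the first identity of (12) and use $[d_{ak},b_{bk}^\dagger]=[b_{ak},b_{bk}^\dagger]$. This gives

$$
\big|J^k_{ab}-\langle[b_{ak},b_{bk}^\dagger]\rangle_\Phi\big|\le\|b_{bk}\Phi\|\|d_{ak}\Phi\|+\|\tilde d_{ak}\Phi\|\|b_{bk}^\dagger\Phi\| .
$$

Multiply by $2n_k+1$ and sum over $k$. The result is small by (17), Cauchy–Schwarz in $k$, (14) and Lemma 1.

Now expand $\langle[\alpha_a(t),B_b(s)]\rangle_\Phi$ using (13). Apart from off-resonant terms, it equals (3) at time $t-s$, with each $J^k_{ab}$ replaced by $\langle[b_{ak},b_{bk}^\dagger]\rangle_\Phi$. The commutator $[\alpha_a(t),X_b]$ contains only off-resonant terms. By (iii),

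$$
e_{ab}(t,s)=\big|\langle[\alpha_a(t),B_b(s)]\rangle_\Phi-K_{ab}(t-s)\big|+\big|\langle[\alpha_a(t),X_b]\rangle_\Phi\big| \tag{18}
$$

is therefore small.

The kernel $K$ is positive definite and has finite rank. We can thus realize $G_a(t)=\alpha^G_a(t)+\alpha^G_a(t)^\dagger$ on finitely many bosonic modes. Here $\alpha_a^G(t)$ annihilates their vacuum and $[\alpha^G_a(t),G_b(s)]=K_{ab}(t-s)$. Include this vacuum in $\Psi_0$.

We use an operator version of the interpolation behind Stein's method [21]. For $0\le\theta\le\pi/2$, let $U^\theta$ be the evolution with couplings

$$
A^\theta_a(t)=X_a+\cos\theta\,B_a(t)+\sin\theta\,G_a(t).
$$

It runs from $U_2$ to $U_3$. A product of $j$ field operators applied to the vacuum has norm at most $\mathrm{const}^j\sqrt{j!}$. The Dyson series therefore converge absolutely, even with finitely many insertions, which justifies the manipulations below.

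By (12), $\partial_\theta A^\theta_a(t)=z_a(t)+z_a(t)^\dagger$, where

$$
z_a(t)=-\sin\theta\,\alpha_a(t)+\cos\theta\,\alpha^G_a(t).
$$

This operator satisfies $\|z_a(t)\Psi_0\|\le\|\alpha_a(t)\Phi\|$ and

$$
[z_a(t),A^\theta_b(s)]=-\sin\theta\,[\alpha_a(t),X_b]-\sin\theta\cos\theta\big([\alpha_a(t),B_b(s)]-K_{ab}(t-s)\big). \tag{19}
$$

Put

$$
\Psi_t=U^\theta(t,0)\Psi_0,\qquad \chi_{a,t}=P_a(t)\,U^\theta(T,t)^\dagger\, O\,U^\theta(T,0)\Psi_0 .
$$

Differentiating the final expectation value gives

$$
|\partial_\theta\langle\Psi_T,O\Psi_T\rangle|\le2\sum_a\int_0^T\big(\|z_a(t)\Psi_t\|+\|z_a(t)\chi_{a,t}\|\big)dt .
$$

Both vectors are driven from $\Phi$, by forward and backward evolution of total duration at most $2T$. The operator $z_a(t)$ commutes with $O$ and with every $P_b(s)$. By (10) and (19), each of the two norms is at most

$$
\|\alpha_a(t)\Phi\|+2\sum_b\int_0^Te_{ab}(t,s)\,ds+\Pi\eta ,
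$$

which is small. Integrating over $\theta$ shows that the acceptance probabilities of $U_2$ and $U_3$ differ by a small amount.

**Step 4: making the static part classical.** Attach pointers for the operators $X_a$, with $\sigma=\kappa$. Since $X_b^R$ commutes with $X_a$,

$$
|\langle[X_a,X_b]\rangle_\Phi|\le2\|X_a\Phi\|\,\|(X_b-X_b^R)\Phi\| .
$$

By Lemma 1 and (17), this has expectation at most $\Gamma^c\kappa^2+\Pi\zeta$. Equation (11) then shows that

$$
\|(q_aW-WX_a)U_3(t)\Psi_0\otimes\phi\|\le2\kappa+\kappa^{-1}\sum_b\big(|\langle[X_a,X_b]\rangle_\Phi|+\eta\big) \tag{20}
$$

is small.

Let $U_4$ have couplings $q_a+G_a(t)$. Differentiate $U_4(T,t)WU_3(t,0)$ in $t$ and apply (20). This shows that $\|(WU_3-U_4W)\Psi_0\otimes\phi\|$ is small.

The final $W$ in $WU_3$ does not affect the acceptance probability. The evolution $U_4$ is diagonal in the pointer positions and does not act on $E$. So $U_4W$ describes the oscillator bath $K$ plus a static vector $\Lambda$, distributed as the pointer positions in $W(\Phi\otimes\phi)$. The joint law of $(\Lambda,K)$ does not depend on the experiment, and we take it as $\mathcal G$.

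**The case $\Phi=\Omega$.** Conditions (ii)–(iv) now hold automatically, and $K$ is nonrandom. Up to errors of size $\Gamma^c\kappa+\Pi\zeta$, for $0\le t\le T$:

- $\langle A_a(t)A_b(0)\rangle=\langle X_aX_b\rangle+\langle B_a(t)B_b(0)\rangle$, by Lemma 1, (2) and orthogonality;
- $\langle B_a(t)B_b(0)\rangle=\langle[\alpha_a(t),B_b(0)]\rangle_\Omega=K_{ab}(t)$, by (12), Lemma 1 and (18);
- $\langle X_aX_b\rangle=\mathbb E\Lambda_a\Lambda_b$, by (20) at $t=0$.

Negative times follow by complex conjugation.

In both cases, the total error is at most $\Gamma^c\kappa+\Pi\zeta$. Choose $c_0$ so that the first term is at most $\epsilon/2$, and then choose $C_0$ so that the second is too. ∎

## V. Examples

We couple one qubit through $P=\sigma^z$ and apply $\pi$ pulses. Their switching function $f$ may take any value in $[-1,1]$ in the limit of fast pulses. If $\int f=0$, the static term cancels. A Gaussian ensemble then gives the coherence $\mathbb E\,e^{-Q_K(f)}$, where $Q_K$ is a nonnegative quadratic form.

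### A. Coexisting phases

Take a two-dimensional Ising model on a square of $n$ sites, with spins $s_x=\pm1$, free boundaries and temperature below the critical point. Its magnetization per site tends to $\pm s_*$ with equal probabilities. Add an independent two-level system of unit frequency at each site, and set

$$
A=n^{-1/2}\sum_x\tfrac12(1+s_x)\sigma^x_x .
$$

Given the Ising configuration, this is a bath of independent spins. The echo coherence tends to

$$
\tfrac12\big(e^{-(1+s_*)Q(f)}+e^{-(1-s_*)Q(f)}\big)
$$

for a nonzero quadratic form $Q$. Comparing $f$ with $f/2$ shows that no single kernel gives this function, so Corollary 1 needs a random kernel.

The choice $A=n^{-1}\sum_xs_x$ gives $\Lambda=\pm s_*$ instead. The static term therefore cannot be assumed Gaussian.

### B. A stationary state that is not thermal

Take $n$ independent two-level systems of unit frequency, in the symmetric state with one excitation, and set $A=n^{-1/2}\sum_x\sigma^x_x$. Conditions (2) and (7) hold with $\delta=O(n^{-1/2})$. The limit is an oscillator in its first excited state, with echo coherence $(1-y)e^{-y/2}$, where $y=4|\int f(t)e^{it}dt|^2$. This is negative for $y>1$, which no Gaussian ensemble allows. Stationarity cannot replace thermal equilibrium in Proposition 2.

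### C. Classical noise

Consider the signal $\rho\cos(t+\varphi)$, with $\varphi$ uniform and $\rho$ independent of it, equal to $0$ or $2$ with equal probabilities. Since $\mathbb E\rho^4=2(\mathbb E\rho^2)^2$, its fourth cumulant vanishes at all times. Its echo coherence has the form $\frac12(1+J_0)$ for a value of the Bessel function $J_0$, and so always exceeds $1/4$. Gaussian noise with the same kernel drives the coherence to zero under long resonant sequences. The four-point criterion therefore fails for general classical noise.

## VI. Conclusion and outlook

For regular environments at finite, nonzero temperature, a sufficiently small fourth cumulant implies Gaussian behavior up to static disorder. For collectively coupled lattice environments with finite noise power, the remaining departure from Gaussianity is, up to a polynomially small error, a classical variable drawn once per run. These results say when a learned two-point function determines the non-static noise, and what else has to be learned when it does not.

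The bounds are not practical as they stand. We have not optimized the exponents, and the tolerance in Proposition 1(b) is not explicit. Because $d_T$ controls the entire process, our errors also grow with the number of coupling operators. A version for local observables that is independent of system size would combine naturally with the logarithmic sample complexity of Ref. [1]. Long-range environments, zero temperature and initial system–environment correlations remain open.

## Appendix A: The four-point criterion

From here on, $c_0$ and $\zeta=\Gamma^{-C_0}$ are fixed by Lemma 2.

### 1. Relative entropy of a driven environment

The following estimate resembles bounds on entangling rates [23], but uses a second moment in place of an operator norm.

**Lemma 3.** *Let $\Psi$ be driven from $\Omega$, and let $\rho$ be its reduced state on the physical environment, on which left multiplications act. Then $D(\rho\|\gamma)\le\Pi$.*

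*Proof.* For $Y\in\mathcal F$, put $\dot Y=i[H_E,Y]$. By (2) and (15), all of $\|Y\Omega\|$, $\|\dot Y\Omega\|$, $\|[Y,Y']\|$ and $\|[\dot Y,Y']\|$ are at most $\Pi$. By (10) and (16), it follows that $\|Y\Psi_s\|,\|\dot Y\Psi_s\|\le\Pi$ at every time $s$ of the drive.

Up to a constant, $D(\rho\|\gamma)$ equals $\beta\,\mathrm{Tr}\rho H_E+\mathrm{Tr}\rho\log\rho$, and it is zero initially. The energy changes at a rate of at most $\sum_Y\|Q_Y\|\|\dot Y\Psi_s\|$.

For the entropy, write $\dot\rho=-i\sum_Y[Y,\sigma_Y]$, where $\sigma_Y$ is the partial trace of $Q_Y|\Psi_s\rangle\langle\Psi_s|$. Since $\pm\sigma_Y\le\|Q_Y\|\rho$, we have $\sigma_Y=\rho^{1/2}Q'\rho^{1/2}$ for a Hermitian $Q'$ with $\|Q'\|\le\|Q_Y\|$.

Let $\lambda_i$ be the eigenvalues of $\rho$, and let $x>0$. In an eigenbasis of $\rho$, the contribution of $Y$ to the derivative of $\mathrm{Tr}(\rho+x)\log(\rho+x)$ has modulus at most

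$$
\sum_{ij}|Y_{ij}||Q'_{ij}|\sqrt{\lambda_i\lambda_j}\,\Big|\log\frac{\lambda_i+x}{\lambda_j+x}\Big|\le\sum_{ij}|Y_{ij}||Q'_{ij}|(\lambda_i+\lambda_j)\le2\|Y\Psi_s\|\|Q_Y\| .
$$

The first inequality uses $\sqrt{uv}\,|\log(u/v)|\le|u-v|$, and the second is Cauchy–Schwarz. Integrate using (16), and let $x\to0$. ∎

### 2. Proof of Proposition 1(a)

Insert (15) into a commutator, and split the double integral at $|t|,|s|\le\tau$, where $\tau\ge1$. Bounding the tails by (2), we find that every unit vector $\Psi$ satisfies

$$
\big\|([Y,Y']-\langle[Y,Y']\rangle)\Psi\big\|\le\frac\Pi\tau+\Pi\max_{a,b}\sup_{|t|,|s|\le\tau}\|R_{ab}(t,s)\Psi\|. \tag{A1}
$$

The factors $\Pi$ do not depend on $\tau$. Fix $\tau$ as a power of $\Gamma$ that makes the first term at most $\zeta/2$.

Suppose $\Delta_{ab}(t)\le\delta<1$ for $|t|\le2\tau$. Let $R=R_{ab}(t,s)$ with $|t|,|s|\le\tau$. Then $iR$ is Hermitian and $\|R\|\le\Pi$. Let $\Theta$ project onto its eigenvalues of modulus greater than $\delta^{1/4}$. Chebyshev's inequality gives $\langle\Theta\rangle\le\sqrt\delta$.

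Monotonicity of relative entropy under the measurement $\{\Theta,1-\Theta\}$ gives

$$
D(\rho\|\gamma)\ge\mathrm{Tr}(\rho\Theta)\log\delta^{-1/2}-\log2 .
$$

By Lemma 3, every vector $\Psi$ driven from $\Omega$ therefore satisfies

$$
\|R\Psi\|^2\le\sqrt\delta+\|R\|^2\,\mathrm{Tr}(\rho\Theta)\le\sqrt\delta+\frac{\Pi}{\log(1/\delta)} .
$$

Take $\delta=e^{-\Gamma^C}$, with $C$ large enough that $\Gamma^C\ge2\tau$ and the second term of (A1) is at most $\zeta/2$. Then $\eta(\Omega)\le\zeta$, and Lemma 2 applies. ∎

### 3. Proof of Proposition 1(b)

**Lemma 4.** *Let $h_j$ be continuous and uniformly bounded on the strip $0\le\mathrm{Im}\,u\le\beta$, and analytic inside it. If $h_j\to0$ pointwise on a real interval, then $\int_{\mathbb R}h_jf\to0$ for every $f\in L^1(\mathbb R)$.*

*Proof.* Every subsequence has a further subsequence whose values on both edges converge weak-$*$. By the Poisson formula, it converges inside the strip to a bounded analytic function with those limits as boundary values. These values vanish almost everywhere on the interval. A bounded analytic function whose boundary values vanish on a set of positive measure is zero [24]. Hence every such weak-$*$ limit is zero. ∎

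Suppose that part (b) fails. Then there is a sequence of $(L,p)$-regular thermal environments, with the same $m$ and $\beta$, none of which is $(T,\epsilon)$-Gaussian, and whose tolerances $\delta_j\le1$ tend to zero. We show that $\Delta_{ab}\to0$ uniformly on bounded intervals, which contradicts part (a).

**Uniform bounds.** The hypothesis at equal times gives $\langle A_a^4\rangle\le3L^2+1$. Let $A=A_a(t)$, $B=A_b(s)$, $M=[B,A]$ and $x=\|AB\Omega\|$. Then

$$
x^2=\langle A^2B^2\rangle+\langle(MA+AM)B\rangle\le3L^2+1+\|M\|(x+L).
$$

By (2), $x$ is bounded by a polynomial in $|t|,|s|$ that does not depend on $j$. By Cauchy–Schwarz, the same holds for all four-point functions and all fourth cumulants.

**Analytic continuation.** By stationarity, each cumulant is a function of $u_i=t_{i+1}-t_i$ for $i=1,2,3$. Let $F_j(u_1,u_2,u_3)$ be this function multiplied by $e^{-u_1^2-u_2^2-u_3^2}$.

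For any operators $Z,Z'$, the function $\langle ZZ'(u)\rangle$ is entire and bounded on the strip, and

$$
\langle ZZ'(u+i\beta)\rangle=\langle Z'(u)Z\rangle .
$$

Thus $F_j$ is analytic in any one variable when the other two are real. On the upper edge of the strip, the cumulant becomes a real-time cumulant with its operators cyclically permuted. The polynomial bounds and the maximum principle then bound $F_j$ on the strip, uniformly in $j$ and in the other two variables.

By hypothesis, $F_j\to0$ on $I^3$, where $I=(-\tau_0/3,0)$. Lemma 4, applied in $u_3$, gives $\int F_jf_3\,du_3\to0$ pointwise on $I^2$ for each $f_3\in L^1$. Apply the lemma to this integral in $u_2$, and then once more in $u_1$. We obtain

$$
\int F_j\,f_1(u_1)f_2(u_2)f_3(u_3)\,d^3u\to0
$$

for all $f_1,f_2,f_3\in L^1(\mathbb R)$. Such products span a dense subspace of $L^1(\mathbb R^3)$. Hence every fourth cumulant tends to zero as a distribution on $\mathbb R^4$.

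**Uniform convergence.** The covariance $\langle R_{ab}(t_1,t_2)^\dagger R_{ab}(t_3,t_4)\rangle$ is a signed sum of cumulants, so it also tends to zero as a distribution. By the operator-norm bounds in (2), it is bounded and Lipschitz on compact sets, uniformly in $j$. The Arzelà–Ascoli theorem therefore gives locally uniform convergence to zero. Setting $(t_3,t_4)=(t_1,t_2)$ completes the proof. ∎

## Appendix B: Macroscopic environments

### 1. Proof of Proposition 2

Let $E$ be $\delta$-linear with $0<\delta\le1$. Let $M_j$ list the Hermitian operators $i[Y,Y']$ for $Y,Y'\in\mathcal F$. There are at most $\Pi$ of them. By (7), (15) and the Jacobi identity,

$$
\|[M_j,Y]\|\le\Pi\delta,\qquad\|[M_j,M_l]\|\le\Pi\delta. \tag{B1}
$$

Attach pointers for all the $M_j$, with resolution $\sigma=\sqrt\delta$. Then (10), (11) and (B1) give

$$
\|[W,Y]\|,\quad\|[W,M_j]\|,\quad\|(q_j-M_j)W\Omega\otimes\phi\|\ \le\ \Pi\sqrt\delta. \tag{B2}
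$$

Measure the pointer positions in $W\Omega\otimes\phi$. Let $y$ be the outcome and $\Phi$ the normalized vector that remains. For every environment operator $Z$,

$$
\mathbb E\|Z\Phi\|^2=\|ZW\Omega\otimes\phi\|^2 .
$$

We check the four conditions of Lemma 2.

(i) The last bound in (B2) says that $\mathbb E\|(M_j-y_j)\Phi\|^2\le\Pi\delta$. Replacing $y_j$ by $\langle M_j\rangle_\Phi$ can only decrease the norm. By (10) and (B1), a drive increases the norm by at most $\Pi\delta$. Summing over $j$ gives $\mathbb E\,\eta(\Phi)\le\Pi\sqrt\delta$.

(ii) This follows from (B2), with error $\Pi\sqrt\delta$, because $W$ commutes exactly with right multiplications.

(iii) Let $M$ be off-resonant with positive Bohr frequencies. By (9), $\|M^\dagger\Omega\|^2\le e^{-2\beta\kappa^5}\|M\Omega\|^2$. Since $M$ is a combination of at most four of the $M_j$, (B1) gives

$$
(1-e^{-2\beta\kappa^5})\|M\Omega\|^2\le\langle[M^\dagger,M]\rangle\le\Pi\delta .
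$$

Both $\|M\Omega\|$ and $\|M^\dagger\Omega\|$ are thus at most $\Pi\sqrt\delta$. By (B2),

$$
\mathbb E|\langle M\rangle_\Phi|\le\|MW\Omega\otimes\phi\|\le\Pi\sqrt\delta ,
$$

and the same holds for $M^\dagger$.

(iv) By (10) and (B2), $\|[W,U_1]\|\le\Pi\sqrt\delta$. Applying $W$ after $U_1$ leaves the acceptance probability unchanged. Applying it before $U_1$ gives the acceptance probability averaged over $\Phi$.

All four conditions hold once $\delta\le\Gamma^{-C}$ with $C$ large enough. This proves the first claim.

For the second claim, apply (A1) with $\Psi=\Omega$ and $\tau=\Gamma^C/2$. Then use (10) and (B1) to pass to driven vectors. This gives $\eta(\Omega)\le\Pi\,\Gamma^{-C/2}$, which is at most $\zeta$ for large $C$. ∎

### 2. Proof of Corollary 1

In this proof, constants depend only on $D$ and $r$. We use the Lieb–Robinson bound in the following form [25]. Let $O$ have norm at most one and act within distance $r$ of $x$. For every integer $\ell\ge0$, there is an operator of norm at most one, supported within distance $\ell$ of $x$, that differs from $O(t)$ by at most $c_1e^{c_2|t|-c_3\ell}$, where $c_3>0$.

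Telescoping gives $O(t)=\sum_{\ell\ge0}O^\ell(t)$, with $O^\ell(t)$ supported within distance $\ell$ of $x$ and

$$
\sum_\ell(1+\ell)^{3D}\|O^\ell(t)\|\le\mathrm{const}\,(1+|t|)^{3D+1}. \tag{B3}
$$

Expand a nested commutator of $j\in\{2,3,4\}$ operators $A_{a_i}(t_i)$ into terms with sites $x_i$ and radii $\ell_i$. A term vanishes unless its supports form a connected cluster. In that case all its sites lie within distance $\bar\ell=2\sum_i\ell_i$ of one another.

Bound the first two weights by $|gg'|\le(g^2+g'^2)/2$, and each remaining weight by $n^{-1/2}$. The product of the weights, summed over the allowed sites, is then at most

$$
n^{-(j-2)/2}(2\bar\ell+1)^{D(j-1)} .
$$

Since $2\bar\ell+1\le4\prod_i(1+\ell_i)$, equation (B3) bounds the nested commutator by

$$
\mathrm{const}\;n^{-(j-2)/2}\prod_{i=1}^j(1+|t_i|)^{3D+1}. \tag{B4}
$$

The operators $\dot A_a$ and $\ddot A_a$ are collective sums with the same weights, and with ranges and local norms increased by constants. The case $j=2$ of (B4) therefore applies to them too.

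It remains to bound $\langle\dot A_a^2\rangle$. By (9), $\mu_a(\{-\omega\})=e^{-\beta\omega}\mu_a(\{\omega\})$. For $\omega>0$, the inequality $\coth(\beta\omega/2)\le1+2/(\beta\omega)$ gives

$$
\omega^2(1+e^{-\beta\omega})\le\big(\omega^3+(1+2/\beta)\omega\big)(1-e^{-\beta\omega}).
$$

Integrating against $\mu_a$ over $\omega>0$ yields

$$
\langle\dot A_a^2\rangle\le\tfrac12|\langle[\ddot A_a,\dot A_a]\rangle|+\tfrac12(1+2/\beta)|\langle[\dot A_a,A_a]\rangle|\le\mathrm{const}\,(1+1/\beta).
$$

The environment is thus regular with $p=3D+1$ and with $L$ replaced by $\mathrm{const}\,L(1+1/\beta)$. It is $\delta$-linear with $\delta=\mathrm{const}\,n^{-1/2}$. Proposition 2 applies as soon as $n\ge\Gamma^C$ for a suitable $C$. Solving for $\epsilon$ gives the stated bound, which is trivial when its right side exceeds one. ∎

### 3. Decaying correlations

Consider a sequence of environments as in Corollary 1, with $n\to\infty$ and with $D,r,m,L,\beta$ fixed. Suppose that for each fixed radius, the covariance of two norm-one observables supported in balls of that radius tends to zero with their distance, uniformly over the observables and along the sequence. Then, for any $T$ and $\epsilon$, the environments are eventually $(T,\epsilon)$-Gaussian.

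To see this, fix a bounded time interval and truncate the expansion used for (B4) at a fixed radius. This approximates $[A_a(t),A_b(0)]$ in norm, as closely as desired and uniformly in $n$, by a sum $\sum_xZ_x$. Each $Z_x$ is supported in a ball of fixed radius around $x$, with $\|Z_x\|=O(1/n)$ and $\sum_x\|Z_x\|=O(1)$.

In the variance of this sum, pairs of sites at distance at most $\ell$ contribute $O(\ell^D/n)$. The remaining pairs contribute an amount that tends to zero as $\ell\to\infty$, uniformly in $n$. Hence $\Delta_{ab}\to0$ uniformly on the interval, and the second claim of Proposition 2 applies. ∎
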